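\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal Multi-Modes Switching with Free Loops:\\
a Completed System of Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal switching in finite horizon for a possibly degenerate
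diffusion with Lipschitz coefficients. The data are continuous and of
polynomial growth, and the switching costs are non-negative. When a loop of
switches can be free, the usual system with inter-connected obstacles may
have many solutions. We complete it by one equation for each set of modes.
The new equations are redundant if there is no free loop. In the sense of
measures along the diffusion, the value function is the only solution of
polynomial growth of the completed system, with no further assumption on
the costs. In the viscosity sense, uniqueness holds if and only if the value
is stable under perturbation of the costs. We prove that it holds, however
large the set of free loops, if the costs along each free loop vanish to
second order. Along countably many non-characteristic hypersurfaces, it is
enough that they vanish faster than first order. This covers all
non-negative $C^{1,2}$ costs. For Lipschitz costs, viscosity uniqueness can
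fail.
\end{abstract}

\noindent\textbf{Keywords.} Optimal switching, Free loops, Inter-connected
obstacles, Viscosity solutions, Comparison principle, Reflected backward
equations

\noindent\textbf{AMS Classification subjects.} 49L25, 60G40, 93E20, 35K86

\section{Introduction}

A power station can be run in any mode of a set $\I=\{1,\dots,m\}$. Its
profit rate in mode $i$ is $\psi_i(t,X_t)$, where the diffusion $X$
describes the market, and a change from mode $i$ to mode $j$ costs
$g_{ij}(t,X_t)\ge0$. The manager decides when to switch and which mode to
adopt. The value of the station, as a function of the initial time, state
and mode, is expected to solve
\begin{equation}\label{old}
\min\Big\{v_i-\max_{j\ne i}(v_j-g_{ij}),\ -\partial_tv_i-\mathcal Av_i-\psi_i\Big\}=0,
\qquad v_i(T,\cdot)=0,\qquad i\in\I,
\end{equation}
where $\mathcal A$ is the generator of $X$. The question is whether the
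equations determine the value.

For costs bounded below by a positive constant, Djehiche, Hamad\`ene and
Popier \cite{DHP} solved the control problem, and El Asri and Hamad\`ene
\cite{EH} proved that the value is the only continuous viscosity solution
of \eqref{old} with polynomial growth. El Asri \cite[Theorem 5.1]{E}
obtained uniqueness for non-negative costs which satisfy a strict triangle
inequality and $g_{ij}+g_{ji}>\alpha>0$. Hamad\`ene and Morlais \cite{HM}
required only that every loop of switches has a positive total cost at every
point, and they allowed nonlinear generators. There are extensions to signed
costs and non-local operators \cite{EF,LNO} and to non-monotone generators
\cite{HMN}. These works exclude free loops, as does the comparison argument
of Ishii and Koike \cite{IK}.

This restriction cannot simply be dropped. If $g_{ij}=0$ and $\psi_i=0$,
then $v_i=\theta(T-t)$ solves \eqref{old} for every $\theta\ge0$. The
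closest work to ours which allows free loops is that of Aleksanyan \cite{A}.
For two modes, the Laplacian and $C^{2,\alpha}$ costs, possibly signed, she
adds the equation saying that the minimum of the two residuals is zero, and
she proves uniqueness among $W^{2,p}$ solutions. Her proof reduces the system
to a double obstacle problem, which is specific to two modes.

Our aim is a uniqueness theory with free loops for any number of modes,
degenerate diffusions and non-smooth solutions. We keep the terminal
condition and impose, for \emph{every} non-empty $S\subset\I$,
\begin{equation}\label{new}
\min\Big\{\min_{i\in S,\,j\notin S}(v_i-v_j+g_{ij}),\
\min_{i\in S}\big(-\partial_tv_i-\mathcal Av_i-\psi_i\big)\Big\}=0 .
\end{equation}
In words, either it is optimal to leave $S$, or it is optimal to produce in
some mode of $S$. Singletons give \eqref{old}, and $S=\I=\{1,2\}$ gives the
analogue of Aleksanyan's equation. We assume that the diffusion has
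Lipschitz coefficients, that $\psi_i$ and $g_{ij}\ge0$ are continuous, and
that data and solutions have polynomial growth. We prove the following.

\begin{itemize}
\item[(i)] If the residuals in \eqref{new} are read as measures along the
diffusion, the value function is the unique solution. No other condition on
the costs is needed (Theorem \ref{thmeasure}).
\item[(ii)] The viscosity form of \eqref{new} has a smallest and a largest
solution, which we identify. It has a unique solution exactly when the value
is stable under locally uniform perturbation of the costs within the
non-negative ones (Theorems \ref{thextreme} and \ref{thiff}).
\item[(iii)] The viscosity solution is unique and continuous if the costs
along free loops vanish fast enough, as specified in condition (F) below
(Theorem \ref{thmain}). The set of points with a free loop may be
arbitrarily large, and all non-negative $C^{1,2}$ costs qualify. For
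Lipschitz costs, both uniqueness and continuity can fail (Section 6).
\end{itemize}

Without free loops, condition (F) is empty and \eqref{new} has the same
viscosity solutions as \eqref{old}. Thus (iii) contains the theorem of
\cite{E}, and that of \cite{HM} for the system \eqref{old}. We do not treat
nonlinear generators or signed costs.

For (iii) we follow the chain of active obstacles, as in \cite{IK}. It now
ends in a class of modes which communicate freely, instead of a single mode.
Treating this class as one mode produces an error. We show that the rate of
this error vanishes almost everywhere along the diffusion, and we absorb it
on the remaining null set by a potential. This last device is borrowed from
the classical proof of Privalov's criterion for subharmonicity.

Section 2 contains the assumptions and the two notions of solution. Section
3 deals with the switching problem and proves (i). Section 4 constructs the
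extremal viscosity solutions, and Section 5 is devoted to uniqueness.
Examples are given in Section 6, and a standard lemma is proved in the
appendix.

\section{Assumptions and formulation of the problem}

Fix $T>0$ and put $Q=[0,T]\times\R^k$ and $Q_0=[0,T)\times\R^k$. For
$p=(t,x)$ and $p'=(t',x')$, let $\varrho(p,p')=|t-t'|^{1/2}+|x-x'|$. The
following assumptions are always in force.

\medskip\noindent
\textbf{(H1)} $b:Q\to\R^k$ and $\sigma:Q\to\R^{k\times d}$ are continuous,
and Lipschitz in $x$ uniformly in $t$.

\medskip\noindent
\textbf{(H2)} $\psi_i$ and $g_{ij}$ are continuous on $Q$ and bounded in
absolute value by $C(1+|x|^\gamma)$. Moreover $g_{ij}\ge0$ and $g_{ii}=0$.

\medskip
We write
\[
\Lo=\partial_t+\mathcal A,\qquad
\mathcal A\varphi=\tfrac12\mathrm{Tr}(\sigma\sigma^*D_x^2\varphi)+\langle b,D_x\varphi\rangle .
\]
A \emph{loop} is a sequence of modes $i_0,i_1,\dots,i_r=i_0$ with $r\ge2$
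and $i_1,\dots,i_r$ distinct. It is \emph{free at $p$} if
$\sum_l g_{i_{l-1}i_l}(p)=0$. Let $\Ed(p)$ be the set of pairs $(i,j)$ which
are a step of some loop that is free at $p$. The next condition is assumed
only where we say so.

\medskip\noindent
\textbf{(F)} There is a countable, possibly empty, family of functions
$\phi_n\in C^{1,2}(Q)$ with the following property. Put
$\Sigma=\bigcup_n\{\phi_n=0,\ \sigma^*D_x\phi_n\ne0\}$. For every $p\in Q_0$
and $(i,j)\in\Ed(p)$, as $p'\to p$,
\[
g_{ij}(p')=O\big(\varrho(p,p')^2\big)\quad\text{if }p\notin\Sigma,\qquad
g_{ij}(p')=o\big(\varrho(p,p')\big)\quad\text{if }p\in\Sigma .
\]

\begin{rem}\label{remF}
No uniformity in $p$ is required. Condition (F) holds with $\Sigma=\emptyset$
if, locally uniformly, the costs are Lipschitz in $t$ and semiconcave in
$x$. Indeed, a zero of $g_{ij}(t,\cdot)$ is a minimum, so the supergradient
there is $0$. This includes all non-negative $C^{1,2}$ costs. The condition
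also holds for $g_{ij}=|\phi_{ij}|^\beta$ with $\beta>1$, provided
$\phi_{ij}\in C^{1,2}$ and $\sigma^*D_x\phi_{ij}\neq0$ on $\{\phi_{ij}=0\}$.
\end{rem}

All sub- and supersolutions below are understood to have polynomial growth.
Viscosity inequalities have their usual meaning \cite{CIL}, with $C^{1,2}$
test functions and local extrema relative to $Q_0$. We abbreviate upper and
lower semicontinuous to usc and lsc, and write $v^*$ and $v_*$ for the
corresponding envelopes. For $\emptyset\ne S\subset\I$, set
\[
u_S=\max_{i\in S}u_i,\qquad \psi_S=\max_{i\in S}\psi_i,\qquad
M_Su=\max_{i\in S,\,j\notin S}(u_j-g_{ij}),
\]
with the conventions $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

\begin{defi}\label{defvisc}
(i) An lsc function $w:Q\to\R^m$ is a \emph{supersolution} if
$w(T,\cdot)\ge0$ and, on $Q_0$ and for all $i,j$, we have
$w_i\ge w_j-g_{ij}$ and $-\Lo w_i\ge\psi_i$ in the viscosity sense.

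(ii) A usc function $u:Q\to\R^m$ is a \emph{subsolution} if
$u(T,\cdot)\le0$ and, for every non-empty $S\subset\I$, the function $u_S$
satisfies on $Q_0$, in the viscosity sense,
\begin{equation}\label{sub}
\min\{u_S-M_Su,\ -\Lo u_S-\psi_S\}\le0 .
\end{equation}

(iii) A function $v$ is a \emph{viscosity solution of the completed system}
if $v^*$ is a subsolution and $v_*$ is a supersolution.
\end{defi}

Part (i) is the usual notion for \eqref{old}, and so is part (ii) if $S$ is
restricted to singletons. A smooth solution of \eqref{new} satisfies
\eqref{sub}: apply \eqref{new} to the set of those $i\in S$ which attain
$v_S$, and use $g_{ij}\ge0$.

\begin{pro}\label{redundant}
Let $u$ be usc and satisfy \eqref{sub} for singletons. If no loop is free at
$p$, then $u$ satisfies \eqref{sub} at $p$ for every $S$.
\end{pro}

\begin{proof}
Let $\varphi$ touch $u_S$ from above at $p$, and suppose $u_S(p)>M_Su(p)$.
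Put $S'=\{i\in S:u_i(p)=u_S(p)\}$. If $i\in S'$ and
$u_i(p)\le u_j(p)-g_{ij}(p)$ for some $j\ne i$, then $j\in S$, and hence
$j\in S'$ and $g_{ij}(p)=0$. If every $i\in S'$ had such a $j$, there would
be a free loop. So some $i\in S'$ lies strictly above its obstacle. As
$\varphi$ also touches $u_i$, we get
$-\Lo\varphi(p)\le\psi_i(p)\le\psi_S(p)$.
\end{proof}

The second notion of solution involves the diffusion. Let $B$ be a
$d$-dimensional Brownian motion with augmented filtration $(\F_s)$. For
$p=(t,x)$, let $X^p$ solve
\[
dX_s^p=b(s,X^p_s)\,ds+\sigma(s,X^p_s)\,dB_s,\qquad X^p_t=x .
\]
Put $\X^p_s=(s,X^p_s)$, and $P_\delta f(p)=E[f(\X^p_{t+\delta})]$ for
$\delta\le T-t$. We use the standard estimates, valid for every $r\ge2$,
\begin{equation}\label{moments}
E\sup_s|X^p_s|^r\le C_r(1+|x|^r),\qquad
E\,\varrho(\X^p_s,\X^p_{s+\delta})^r\le C_r(1+|x|^r)\,\delta^{r/2}.
\end{equation}
For each integer $q\ge1$ and all large $\lambda$, the function
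$\Psi=e^{\lambda(T-t)}(1+|x|^2)^q$ satisfies
\begin{equation}\label{Psi}
\Lo\Psi\le-\Psi\le-1,\qquad\text{and hence}\qquad \Psi-P_\delta\Psi\ge\delta .
\end{equation}
We always take $q$ so large that the functions under consideration are
$o(\Psi)$ at infinity. The next lemma is proved in the appendix.

\begin{lem}\label{linear}
Let $w:Q\to\R$ be lsc and $\psi:Q\to\R$ continuous, both of polynomial
growth, with $-\Lo w\ge\psi$ on $Q_0$ in the viscosity sense. Then, for every
$p=(t,x)$, the process $w(\X^p_s)+\int_t^s\psi(\X^p_r)\,dr$ is a c\`adl\`ag
supermartingale on $[t,T]$.
\end{lem}

When $p$ is fixed, we write $\psi_i(s)$ and $g_{ij}(s)$ for the values at
$\X^p_s$. Let $t\le\tau\le\tau'\le T$ be stopping times. An $\R^m$-valued
c\`adl\`ag adapted process $Y$ with $E\sup|Y|^2<\infty$ is called
\emph{dominant} on $[\tau,\tau']$ if, on this interval,
$Y^i\ge Y^j-g_{ij}$ and each $Y^i+\int\psi_i\,ds$ is a supermartingale. Its
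Doob--Meyer decomposition is
\[
dY^i_s=-\psi_i(s)\,ds-dK^i_s+dN^i_s ,
\]
where $K^i$ is predictable and non-decreasing, and $N^i$ is a continuous
martingale. Put $K=\sum_iK^i$ and choose predictable densities
$\kappa^i=dK^i/dK$. The minimum of the measures $dK^i$, $i\in S$, is
$\bigwedge_{i\in S}dK^i=(\min_{i\in S}\kappa^i)\,dK$. A dominant process is
called \emph{tight} if, almost surely and for every non-empty $S$,
\begin{equation}\label{tight}
\bigwedge_{i\in S}dK^i\ \text{ does not charge }\
\Big\{s:\ \min_{i\in S,\,j\notin S}\big(Y^i_{s-}-Y^j_{s-}+g_{ij}(s)\big)>0\Big\}.
\end{equation}

\begin{defi}
A \emph{solution of \eqref{new} in the sense of measures} is a supersolution
$v$ with $v(T,\cdot)=0$ such that $v(\X^p)$ is tight on $[t,T]$ for every
$p=(t,x)$.
\end{defi}

The process $v(\X^p)$ is dominant by Lemma \ref{linear}. For smooth $v$ we
have $dK^i_s=(-\Lo v_i-\psi_i)(\X^p_s)\,ds$, so that \eqref{tight} is
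\eqref{new} along the paths.

\section{The optimal $m$-states switching problem}

\subsection{Setting of the problem}

A strategy starting at $p=(t,x)$ in mode $\xi_0=i$ consists of stopping
times $t=\tau_0\le\tau_1\le\dots\le T$ and $\F_{\tau_n}$-measurable modes
$\xi_n$. We require that almost surely $\tau_n=T$ for large $n$. The value
function is
\[
V_i(p)=\sup E\Big[\sum_{n\ge0}\int_{\tau_n}^{\tau_{n+1}}\psi_{\xi_n}(s)\,ds
-\sum_{n\ge1}g_{\xi_{n-1}\xi_n}(\tau_n)\one_{[\tau_n<T]}\Big].
\]
We write $V[g]$ to display the costs. The notations $g+\varepsilon$ and
$(g-\varepsilon)^+$ refer to the entries with $i\ne j$. The value is
non-increasing in $g$, and
\begin{equation}\label{bound}
|V_i[g](t,x)|\le C(T-t)(1+|x|^\gamma),
\end{equation}
with constants that do not depend on the non-negative costs $g$.

\begin{theo}[\cite{DHP,EH}; see also \cite{HM}]\label{known}
Suppose that $g_{ij}\ge\varepsilon>0$ for $i\ne j$. Then $V$ is a continuous
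viscosity solution of \eqref{old}. For every $p$, the process $Y=V(\X^p)$ is
dominant, and $dK^i$ is carried by $\{Y^i=\max_{j\ne i}(Y^j-g_{ij})\}$.
\end{theo}

In this situation $Y$ is tight. Indeed, consider a time in the set appearing
in \eqref{tight}. If all $Y^i$, $i\in S$, were on their obstacles, there
would be a free loop inside $S$. So that set is covered by the sets
$\{Y^i>\max_{j\ne i}(Y^j-g_{ij})\}$, $i\in S$, and each of these is null for
the corresponding $dK^i$.

For general costs we have
\begin{equation}\label{approx}
V[g+\varepsilon]\uparrow V[g]\qquad\text{as }\varepsilon\downarrow0 .
\end{equation}
To see this, keep only the first $n$ switches of a given strategy. The total
cost does not increase, and the expected running profit converges as
$n\to\infty$. Replacing $g$ by $g+\varepsilon$ lowers the payoff of the
truncated strategy by at most $n\varepsilon$. This proves \eqref{approx}.

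It follows that $V$ is lsc and that $V_i\ge V_j-g_{ij}$. The inequalities
$-\Lo V_i\ge\psi_i$ pass to increasing limits \cite[Section 6]{CIL}. Hence
$V$ is a supersolution.

\subsection{The Verification Theorem}

\begin{theo}\label{verif}
Let $Y$ be tight and $\tilde Y$ dominant on $[\tau,\tau']$, for the same
data. If $Y_{\tau'}\le\tilde Y_{\tau'}$ componentwise, then
$Y_\tau\le\tilde Y_\tau$.
\end{theo}

\begin{proof}
The processes $D^i=Y^i-\tilde Y^i$, $D=\max_iD^i$ and $R^i=D-D^i\ge0$ are
semimartingales. Let $J_s=\{i:R^i_{s-}=0\}$. For $i\in J_s$ and
$j\notin J_s$,
\[
Y^i_{s-}-Y^j_{s-}>\tilde Y^i_{s-}-\tilde Y^j_{s-}\ge-g_{ij}(s).
\]
Applying \eqref{tight} on each of the sets $\{s:J_s=S\}$, we find that
$\min_{i\in J_s}\kappa^i_s=0$ for $dK$-almost every $s$. Let $\iota_s$ be the
least index in $J_s$ at which this minimum is attained. Then $\iota$ is
predictable and $\sum_i\one_{[\iota_s=i]}\,dK^i_s=0$. Consequently
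\[
dD_s=\sum_i\one_{[\iota_s=i]}\,(dD^i_s+dR^i_s)
=\sum_i\one_{[\iota_s=i]}\big(dN^i_s-d\tilde N^i_s+d\tilde K^i_s
+\one_{[R^i_{s-}=0]}\,dR^i_s\big).
\]
For a non-negative semimartingale $R$ with local time $L^0$ at zero, the
Meyer--Tanaka formula \cite[Chapter IV]{Pr} gives
\[
\int\one_{[R_{s-}=0]}\,dR_s=\tfrac12L^0+\sum_s\one_{[R_{s-}=0]}R_s ,
\]
which is non-decreasing. So $D$ is the sum of a local martingale and a
non-decreasing process. As $\sup|D|$ is integrable, localization yields
$D_\tau\le E[D_{\tau'}|\F_\tau]\le0$.
\end{proof}

\subsection{Existence and uniqueness in the sense of measures}

\begin{theo}\label{thmeasure}
Under (H1) and (H2) alone, $V$ is the unique solution of \eqref{new} in the
sense of measures.
\end{theo}

\begin{proof}
Uniqueness follows from Theorem \ref{verif}, applied in both directions on
$[t,T]$. We know that $V$ is a supersolution which vanishes at $T$. Fix $p$
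and put $Y=V(\X^p)$. We prove in three steps that $Y$ is tight.

\medskip\noindent\textbf{Step 1.} If $\tilde Y$ is dominant on
$[\tau,\tau']$, then
\begin{equation}\label{minimal}
\tilde Y_{\tau'}\ge Y_{\tau'}\quad\Longrightarrow\quad\tilde Y_\tau\ge Y_\tau .
\end{equation}
Indeed, $\tilde Y$ is also dominant for the costs $g+\varepsilon$. For these
costs the process $V[g+\varepsilon](\X^p)$ is tight, and it lies below $Y$.
Now apply Theorem \ref{verif} and \eqref{approx}.

\medskip\noindent\textbf{Step 2.} We show that $Y$ is continuous. Let $\tau'$
be a predictable time with values in $(t,T]$, announced by $\tau_n\ge t$. Put
\[
c_{ij}=\min_{\tau_n\le s\le\tau'}g_{ij}(s),\qquad
\omega_n=\max_{i,j}\big(g_{ij}(\tau')-c_{ij}\big),\qquad
H^i=\max\Big\{Y^{i_r}_{\tau'}-\sum_{l=1}^rc_{i_{l-1}i_l}\Big\}.
\]
The last maximum is over all chains $i=i_0,\dots,i_r$ with $r\ge0$. Since
$c_{ij}\ge0$, it is attained by a chain without repetition. Therefore
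\[
H^i\ge H^j-c_{ij},\qquad Y^i_{\tau'}\le H^i\le Y^i_{\tau'}+m\omega_n .
\]
It follows that $\tilde Y^i_s=E[H^i+\int_s^{\tau'}\psi_\I(r)\,dr\,|\,\F_s]$
defines a dominant process on $[\tau_n,\tau']$. By \eqref{minimal},
\[
EY^i_{\tau_n}\le EY^i_{\tau'}+E\Big[m\omega_n+\int_{\tau_n}^{\tau'}\psi_\I(r)\,dr\Big].
\]
The last term tends to zero by dominated convergence. Hence
$E[K^i_{\tau'}-K^i_{\tau'-}]=E[Y^i_{\tau'-}-Y^i_{\tau'}]\le0$. The jumps of
$K^i$ are exhausted by predictable times, so $K^i$ and $Y^i$ are continuous.

\medskip\noindent\textbf{Step 3.} Fix $S$, and rationals $r\in(t,T)$ and
$\eta>0$. Define
\begin{gather*}
\Gamma_s=\min_{i\in S,\,j\notin S}\big(Y^i_s-Y^j_s+g_{ij}(s)\big),\qquad
A_s=\int_r^s\bigwedge_{i\in S}dK^i,\\
\tau'=\inf\{s\ge r:\ \Gamma_s\le\eta\text{ or }A_s\ge\eta\}\wedge T .
\end{gather*}
On $[r,\tau']$, the process $U_s=E[A_{\tau'}-A_s|\F_s]$ takes values in
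$[0,\eta]$, and $U_{\tau'}=0$. Put $\tilde Y^i=Y^i-U$ for $i\in S$, and
$\tilde Y^i=Y^i$ otherwise. The supermartingale property is preserved,
because $K^i-A$ is non-decreasing for $i\in S$. The obstacle inequalities
are preserved, because $\Gamma>\eta$ on $[r,\tau')$. So $\tilde Y$ is
dominant, and \eqref{minimal} gives $U_r\le0$. That is, $A_{\tau'}=0$.

By continuity, the countably many intervals $[r,\tau')$ cover
$\{s\in(t,T):\Gamma_s>0\}$. Since the measures $dK^i$ have no atoms, this
proves \eqref{tight}.
\end{proof}

\section{Existence of viscosity solutions for the completed system}

\subsection{Stability and a maximum principle}

We use the relaxed limits $\limsup^*$ and $\liminf_*$ of Barles and Perthame;
see \cite[Section 6]{CIL}.

\begin{lem}\label{stable}
Let $g^n$ satisfy (H2) and converge locally uniformly to $g$. Let $u^n$ be
subsolutions and $w^n$ supersolutions for $g^n$, all obeying the bound
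\eqref{bound}. Then $u=\limsup^*u^n$ is a subsolution and $w=\liminf_*w^n$ is
a supersolution for $g$.
\end{lem}

\begin{proof}
The growth and the terminal conditions follow from \eqref{bound}, and the
assertion about $w$ is standard. Note that $u_S=\limsup^*u^n_S$. Suppose that
$u_S-\varphi$ has a strict local maximum at $p$, and that $u_S(p)>M_Su(p)$.
Along a subsequence, $u^n_S-\varphi$ has local maxima $p_n\to p$ with
$u^n_S(p_n)\to u_S(p)$. The upper limit of the corresponding obstacles at
$p_n$ is at most $M_Su(p)$. Hence $-\Lo\varphi(p_n)\le\psi_S(p_n)$ for large
$n$, and we let $n\to\infty$.
\end{proof}

The next lemma takes the place of the no-loop argument.

\begin{lem}\label{touch}
Let $\tilde g$ be continuous with $0\le\tilde g\le g$. Let $u$ be a
subsolution for $g$ and $w$ a supersolution for $\tilde g$, and put
$D=\max_i(u_i-w_i)$. Let $\Phi:Q\to[0,\infty]$ be lsc. Suppose that $D-\Phi$
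attains a finite maximum at $p\in Q_0$. Then, as $\delta\downarrow0$,
\begin{equation}\label{key}
\Phi(p)-P_\delta\Phi(p)\le P_\delta G(p)+o(\delta),\qquad\text{where }\
G=\sum_{(i,j)\in\Ed(p)}\tilde g_{ij}.
\end{equation}
Here $\Ed(p)$ refers to the costs $g$.
\end{lem}

\begin{proof}
\textbf{Step 1.} We select a class of modes. Let $J$ be the set of indices
which attain $D(p)$. For $i\in J$ and $j\ne i$, draw an arrow $i\to j$ if
$u_i(p)\le u_j(p)-g_{ij}(p)$. Since $w_i\ge w_j-g_{ij}$, such an arrow forces
\[
j\in J\qquad\text{and}\qquad u_i(p)=u_j(p)-g_{ij}(p).
\]
Let $S\subset J$ be a strongly connected component of this finite graph
which no arrow leaves. It may be a singleton. Every arrow in $S$ lies on a
loop of arrows, and summing the above equalities shows that this loop is
free. So the arrows in $S$ belong to $\Ed(p)$ and have zero cost at $p$.
Thus $u_i(p)$ does not depend on $i\in S$, and neither does $w_i(p)$. As no
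arrow leaves $S$,
\begin{equation}\label{strict}
u_S(p)>M_Su(p).
\end{equation}
Choose $j\in S$ with $\psi_j(p)=\psi_S(p)$. For $i\in S$, follow a chain of
arrows without repetition from $j$ to $i$. The obstacle inequalities along
this chain give $w_j\ge w_i-G$ on $Q_0$. Since $G(p)=0$, we obtain
\begin{equation}\label{below}
u_S-w_j-G\le D\quad\text{on }Q_0,\qquad\text{with equality at }p .
\end{equation}

\noindent\textbf{Step 2.} We localize $u_S$. Write $p=(t,x)$ and fix
$a>\psi_S(p)$. For $\eta>0$, put $\ell(s,y)=u_S(p)-\eta-a(s-t)$. The function
$M_Su$ is usc. So, by \eqref{strict}, we can choose $\eta$ and a bounded,
relatively open neighbourhood $O\subset Q_0$ of $p$ on which $M_Su<\ell$ and
$\psi_S<a$.

Take a smooth $\zeta\ge0$ which vanishes near $p$ and, outside a compact
subset of $O$, equals a constant larger than $\sup_O(u_S-\ell)$. Set
\[
\hat u=\max(u_S-\zeta,\ell)\ \text{ in }O,\qquad \hat u=\ell\ \text{ in }Q\setminus O .
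\]
This function is bounded and usc, and $\hat u(p)=u_S(p)$. It satisfies
$-\Lo\hat u\le a+|\Lo\zeta|$ on $Q_0$ in the viscosity sense. Indeed, where
$\hat u>\ell$ we have $u_S>M_Su$, so \eqref{sub} applies. Where
$\hat u=\ell$, a test function touches $\ell$ from above, and $-\Lo\ell=a$.
Lemma \ref{linear}, applied to $-\hat u$ and to $w_j$, now gives
\begin{equation}\label{two}
P_\delta\hat u(p)\ge u_S(p)-a\delta+o(\delta),\qquad
P_\delta w_j(p)\le w_j(p)-\psi_S(p)\delta+o(\delta).
\end{equation}

\noindent\textbf{Step 3.} In a neighbourhood of $p$ we have
\begin{equation}\label{near}
\hat u-w_j-G-D(p)\le\Phi-\Phi(p).
\end{equation}
With $u_S$ in place of $\hat u$, this follows from \eqref{below} and the
maximality of $p$. With $\ell$ in place of $\hat u$, it is strict at $p$, and
it persists nearby because $w_j$ and $\Phi$ are lsc.

Outside this neighbourhood, the left side of \eqref{near} exceeds the right
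side by at most a polynomial, since $\Phi\ge0$. By \eqref{moments}, this
excess contributes $o(\delta)$ when we apply $P_\delta$. Together with
\eqref{two}, this yields
\[
\Phi(p)-P_\delta\Phi(p)\le P_\delta G(p)+(a-\psi_S(p))\,\delta+o(\delta).
\]
As $a>\psi_S(p)$ is arbitrary, \eqref{key} follows.
\end{proof}

\subsection{The extremal solutions}

Define $\overline V=\lim_{\varepsilon\downarrow0}V[(g-\varepsilon)^+]$. This
limit is non-increasing, and $\overline V\ge V$.

\begin{theo}\label{thextreme}
Under (H1) and (H2), $V$ and $\overline V$ are viscosity solutions of the
completed system. Moreover, $V$ is the smallest supersolution and
$\overline V$ is the largest subsolution.
\end{theo}

\begin{proof}
\textbf{Step 1.} By Theorem \ref{known} and Proposition \ref{redundant},
$V[g+1/n]$ is a subsolution for $g+1/n$. By \eqref{approx}, the upper relaxed
limit of this sequence is $V^*$. So $V^*$ is a subsolution by Lemma
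\ref{stable}, and $V$ is a viscosity solution.

Let $w$ be a supersolution. It remains one if we reset $w(T,\cdot)=0$, and
then $w(\X^p)$ is dominant. Theorems \ref{verif} and \ref{thmeasure} give
$V\le w$.

\medskip\noindent\textbf{Step 2.} We claim that every subsolution $u$ for $g$
satisfies
\begin{equation}\label{cheaper}
u\le V[(g-\varepsilon)^+]\qquad\text{for all }\varepsilon>0 .
\end{equation}
Take $\tilde g=(g-\varepsilon)^+$ and $w=V[\tilde g]$, and let $D$ be as in
Lemma \ref{touch}. If the claim fails, then for small $\eta>0$ the usc
function $D-\eta\Psi$ attains a positive maximum, at a point $p\in Q_0$. The
function $G$ of \eqref{key} vanishes near $p$, so $P_\delta G(p)=o(\delta)$.
Then \eqref{key} and \eqref{Psi} give $\eta\delta\le o(\delta)$, which is
absurd.

\medskip\noindent\textbf{Step 3.} Put $W^\varepsilon=V[(g-\varepsilon)^+]$.
Steps 1 and 2, applied to the costs $(g-\varepsilon)^+$, give
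$W^\varepsilon\le(W^\varepsilon)^*\le W^{2\varepsilon}$. Hence $\overline V$
is the non-increasing limit of the usc functions $(W^{1/n})^*$, and it equals
their upper relaxed limit. Also $\overline V_*=\liminf_*W^{1/n}$. By Lemma
\ref{stable}, $\overline V$ is a subsolution and $\overline V_*$ is a
supersolution. Finally, \eqref{cheaper} shows that $\overline V$ is the
largest subsolution.
\end{proof}

\section{Uniqueness of the viscosity solution}

We start with an exact criterion.

\begin{theo}\label{thiff}
Under (H1) and (H2), the following are equivalent.
\begin{itemize}
\item[(a)] Every subsolution lies below every supersolution.
\item[(b)] The completed system has exactly one viscosity solution.
\item[(c)] $V=\overline V$.
\item[(d)] Whenever costs $g^n$ satisfy (H2) and converge locally uniformly
to $g$, the values $V[g^n]$ converge locally uniformly to $V[g]$.
\end{itemize}
In that case $V$ is continuous.
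\end{theo}

\begin{proof}
Under (a), every viscosity solution $v$ satisfies $v^*\le V\le v_*$. This
gives (b) and the continuity of $V$. The implications
(b)$\Rightarrow$(c)$\Rightarrow$(a) follow from Theorem \ref{thextreme}.
Under (c), Lemma \ref{stable} and Theorem \ref{thextreme} give
\[
\limsup{}^*\,V[g^n]\le\overline V=V\le\liminf{}_*\,V[g^n],
\]
which implies (d). Taking $g^n=(g-1/n)^+$ in (d) gives (c).
\end{proof}

\begin{rem}
No stable notion of solution can do better. Suppose that
$V_i(p)<\overline V_i(p)$. By \eqref{approx}, there are $\eta_n\downarrow0$
with $V_i[(g-1/n)^++\eta_n](p)\to\overline V_i(p)$, whereas
$V_i[g+1/n](p)\to V_i(p)$. Both sequences of costs fall under Theorem
\ref{known}, and both converge uniformly to $g$. So comparison fails for any
notion of sub- and supersolution which admits the solutions of Theorem
\ref{known} and is closed under relaxed limits.
\end{rem}

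We come to the main result.

\begin{theo}\label{thmain}
Assume (H1), (H2) and (F). Then every subsolution lies below every
supersolution. The value function $V$ is continuous, and it is the unique
viscosity solution of polynomial growth of the completed system.
\end{theo}

\begin{proof}
Let $u$ be a subsolution and $w$ a supersolution, and put
$D=\max_i(u_i-w_i)$. Fix $p_0=(t_0,x_0)\in Q_0$. By Theorem \ref{thiff}, it
suffices to show that $D(p_0)\le0$. We do so in four steps.

For a set $\Ed$ of pairs of modes, put $G_\Ed=\sum_{(i,j)\in\Ed}g_{ij}$. For
$p\in Q_0$, put $e_\delta(p)=P_\delta G_{\Ed(p)}(p)$. By (F), (H2) and
\eqref{moments},
\begin{equation}\label{rates}
e_\delta(p)=O(\delta)\quad\text{if }p\notin\Sigma,\qquad
e_\delta(p)=o(\sqrt\delta)\quad\text{if }p\in\Sigma .
\end{equation}
Write $\X=\X^{p_0}$, and introduce the finite measure and the Borel set
\[
\mu(A)=E\int_{t_0}^T\one_A(\X_s)\,ds,\qquad
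\mathcal N=\Big\{p\in Q_0:\ \liminf_{n\to\infty}n\,e_{1/n}(p)>0\Big\}.
\]

\noindent\textbf{Step 1.} We show that $\mu(\mathcal N)=0$. The occupation
time formula for the continuous semimartingale $\phi_n(\X)$ gives
\[
\int_{t_0}^T\one_{[\phi_n(\X_s)=0]}\,|\sigma^*D_x\phi_n|^2(\X_s)\,ds=0 .
\]
Hence $\mu(\Sigma)=0$. By (F), the set $Q_0\setminus\Sigma$ is covered by the
countably many Borel sets
\[
A=\big\{p\in Q_0:\ \Ed(p)=\Ed,\ \ G_\Ed(p')\le l\,\varrho(p,p')^2
\text{ whenever }\varrho(p,p')<1/l\big\},
\]
indexed by $\Ed$ and an integer $l\ge1$. Fix one of them. The function
$G_\Ed$ vanishes on $A$ and has polynomial growth. So there is a constant $C$
such that, for all $p\in A$ and $p'=(t',x')\in Q$,
\[
G_\Ed(p')\le C\,\varrho(p,p')^2\,(1+|x'|^\gamma)\,\one_{Q\setminus A}(p').
\]
The Markov property, the Cauchy--Schwarz inequality and \eqref{moments} give
\begin{align*}
\int_{A\cap\{t\le T-\delta\}}\frac{e_\delta}{\delta}\,d\mu
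&=\frac1\delta\,E\int_{t_0}^{T-\delta}\one_A(\X_s)\,G_\Ed(\X_{s+\delta})\,ds\\
&\le C'\Big(E\int_{t_0}^{T-\delta}\big|\one_A(\X_{s+\delta})-\one_A(\X_s)\big|\,ds\Big)^{1/2}.
\end{align*}
For each path, the last integral tends to zero with $\delta$, because
translations are continuous in $L^1$. It is bounded by $T$, so its
expectation tends to zero too. Fatou's lemma yields
$\mu(A\cap\mathcal N)=0$, and the claim follows.

\medskip\noindent\textbf{Step 2.} We build a barrier for $\mathcal N$. Choose
relatively open sets $O_n\supset\mathcal N$ with $\mu(O_n)\le2^{-n}$,
$n\ge1$. Put
\[
f=\sum_n\one_{O_n},\qquad \Phi_1(p)=E\int_t^Tf(\X^p_s)\,ds .
\]
Then $\Phi_1(p_0)\le1$. The function $f$ is non-negative and lsc, so it is an
increasing limit of bounded continuous functions. Their potentials are
continuous, and therefore $\Phi_1$ is lsc. At every $p\in Q_0$ with
$\Phi_1(p)<\infty$, the Markov property gives
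\[
\Phi_1(p)-P_\delta\Phi_1(p)=E\int_t^{t+\delta}f(\X^p_s)\,ds\ge0 .
\]
If in addition $p\in\mathcal N$, then $f\ge n$ on the neighbourhood
$O_1\cap\dots\cap O_n$ of $p$, for every $n$. Hence
\begin{equation}\label{bar1}
\delta^{-1}\big(\Phi_1(p)-P_\delta\Phi_1(p)\big)\longrightarrow+\infty .
\end{equation}

\noindent\textbf{Step 3.} We build a barrier for $\Sigma$. Multiply the
functions $\phi_n$ by a sequence of cut-off functions and by small constants,
and add zero functions if necessary. We obtain compactly supported functions
$\chi_n\in C^{1,2}(Q)$, $n\ge1$, with
\[
|\chi_n|+|\Lo\chi_n|\le2^{-n},\qquad
\Sigma\subset\bigcup_n\{\chi_n=0,\ \sigma^*D_x\chi_n\ne0\}.
\]
The function $\Phi_2=1+T-t-\sum_n|\chi_n|$ is continuous and non-negative,
and
\[
\Phi_2-P_\delta\Phi_2=\sum_n\big(P_\delta|\chi_n|-|\chi_n|+2^{-n}\delta\big).
\]
Each term is non-negative, since It\^o's formula gives
$P_\delta|\chi_n|\ge|P_\delta\chi_n|\ge|\chi_n|-2^{-n}\delta$. Suppose that
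$\chi_n(p)=0$ and $\sigma^*D_x\chi_n(p)\ne0$. Then
$\delta^{-1/2}\chi_n(\X^p_{t+\delta})$ converges in law to a non-degenerate
Gaussian variable. Therefore
\begin{equation}\label{bar2}
\liminf_{\delta\downarrow0}\delta^{-1/2}\big(\Phi_2(p)-P_\delta\Phi_2(p)\big)>0
\qquad\text{for }p\in\Sigma\cap Q_0 .
\end{equation}

\noindent\textbf{Step 4.} Suppose that $D(p_0)>0$. Put
$\Phi=\varepsilon(\Psi+\Phi_1+\Phi_2)$, with $\varepsilon>0$ so small that
$D(p_0)>\Phi(p_0)$. The function $D-\Phi$ is usc, is negative at $t=T$, and
tends to $-\infty$ as $|x|\to\infty$. So it attains a positive maximum at some
$p\in Q_0$, and $\Phi_1(p)<\infty$. Lemma \ref{touch} with $\tilde g=g$,
together with \eqref{Psi}, gives
\[
\varepsilon\Big(\delta+(\Phi_1-P_\delta\Phi_1)(p)+(\Phi_2-P_\delta\Phi_2)(p)\Big)
\le e_\delta(p)+o(\delta).
\]
All three terms on the left are non-negative. There are three cases.
\begin{itemize}
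\item If $p\in\Sigma$, the right side is $o(\sqrt\delta)$ by \eqref{rates}.
This contradicts \eqref{bar2}.
\item If $p\in\mathcal N\setminus\Sigma$, the right side is $O(\delta)$ by
\eqref{rates}. This contradicts \eqref{bar1}.
\item If $p\notin\mathcal N$, the right side is $o(\delta)$ along a sequence
$\delta\to0$, whereas the left side is at least $\varepsilon\delta$.
\end{itemize}
Hence $D(p_0)\le0$.
\end{proof}

Remark \ref{remF} and Theorem \ref{thiff} give the following special case.

\begin{cor}
Assume (H1) and (H2), and let the costs be of class $C^{1,2}$. Then exactly
one continuous viscosity solution of \eqref{old} with polynomial growth
satisfies \eqref{sub} for all $S$, namely $V$. It is the locally uniform
limit of $V[g^n]$ for every sequence of costs $g^n$ which satisfy (H2) and
converge locally uniformly to $g$.
\end{cor}

\begin{rem}
The assumptions of \cite{E} exclude free loops, because the triangle
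inequality bounds the cost of a loop below by some $g_{ij}+g_{ji}>\alpha$.
So \cite[Theorem 5.1]{E} follows from Theorem \ref{thmain} and Proposition
\ref{redundant}. Example \ref{exkink} shows that $o(\varrho)$ cannot be
replaced by $O(\varrho)$ in (F). We do not claim that the exponent $2$ outside
$\Sigma$ is optimal.
\end{rem}

\section{Examples}

In the first two examples $m=2$, $k=1$, $b=0$ and $\sigma=1$. The costs are
$g_{12}=g_{21}=c(x)$, where $c$ satisfies (H2) and $c(0)=0$. Put
\[
W(t,x)=E\int_0^{T-t}|x+B_s|\,ds,\qquad h(t,x)=W(t,x)-(T-t)|x| .
\]
The function $W$ is of class $C^{1,2}$ on $Q_0$, with $-\Lo W=|x|$. Hence
$\Lo h=0$ for $x\ne0$. For $t<T$, the function $h(t,\cdot)$ is positive at
$x=0$ and has a concave corner there.

\begin{exa}[The new inequalities are needed for smooth costs]
Take $\psi_1=\psi_2=0$ and $c(x)=x^2$. For every $\theta\ge0$, the pair
$(\theta h,\theta h)$ is a continuous viscosity solution of \eqref{old}.
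Indeed, the obstacles are active at $x=0$, and for $\theta>0$ no test function
touches from below there. By Theorem \ref{thmain}, only $\theta=0$ gives a
solution of the completed system.
\end{exa}

\begin{exa}[Order one is the threshold on a hypersurface]\label{exkink}
Take $\psi_1=x$ and $\psi_2=-x$, and suppose that $c(x)\ge2T|x|$. We claim
that, for every $\theta\in[0,1]$,
\[
v^\theta=\big((T-t)x+\theta h,\ -(T-t)x+\theta h\big)
\]
is a viscosity solution of the completed system. We have
$|v^\theta_1-v^\theta_2|\le c$, and $-\Lo v^\theta_i=\psi_i$ for $x\ne0$. The
point $x=0$ is handled as above, so $v^\theta$ solves \eqref{old}. Next,
\[
\max(v^\theta_1,v^\theta_2)=(1-\theta)(T-t)|x|+\theta W .
\]
This function solves $-\Lo v=|x|=\psi_\I$ for $x\neq0$. At $x=0$ it has a
convex corner if $\theta<1$, and it is a classical solution if $\theta=1$. So
\eqref{sub} holds for $S=\I$, which proves the claim.

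The function $v^0$ is smooth and has zero residuals. By Theorem
\ref{thmeasure}, it equals $V$ and is the only solution in the sense of
measures.

Now let $c(x)=2T(|x|^\beta+x^2)$ with $\beta>0$. If $\beta\le1$, then
$c(x)\ge2T|x|$. If $\beta>1$, then (F) holds with $\phi_1=x$. Thus the
viscosity solution of the completed system is unique if and only if
$\beta>1$.
\end{exa}

\begin{exa}[A discontinuous value function]
Let $k=2$. The first coordinate $x$ is a Brownian motion and the second
coordinate $y$ is constant. Take $\psi_1=x$, $\psi_2=-x$ and the Lipschitz
costs $g_{12}=g_{21}=2T(|x|-|y|)^+$. For $y=0$ we recover Example
\ref{exkink} with $c(x)=2T|x|$, so $V_1(t,0,0)=0$. For $y\ne0$, the
inequality \eqref{cheaper}, with $u=v^1$ and $\varepsilon=2T|y|$, gives
$V_1(t,0,y)\ge h(t,0)>0$ for $t<T$. Hence $V$ is discontinuous. Theorem
\ref{thmeasure} still characterizes it.
\end{exa}

\section{Appendix}

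\begin{proof}[Proof of Lemma \ref{linear}]
Add a multiple of $\Psi$ to $w$, and the same multiple of $-\Lo\Psi$ to
$\psi$. In view of It\^o's formula and \eqref{Psi}, we may thus assume that
$w\ge0$ and $\psi\ge0$.

Fix $s\in(0,T]$, and choose bounded Lipschitz functions $\psi^n\uparrow\psi$
and $h^n\uparrow w(s,\cdot)$. The function
\[
w^n(p)=E\Big[h^n(X^p_s)+\int_t^s\psi^n(\X^p_r)\,dr\Big]
\]
is a bounded continuous viscosity solution of $-\Lo w^n=\psi^n$ on
$[0,s)\times\R^k$. For this scalar equation with Lipschitz coefficients, a
usc subsolution and an lsc supersolution of polynomial growth which are
ordered at the final time are ordered everywhere \cite[Theorem 4.4.5]{Ph}. So
$w^n\le w$, and monotone convergence gives
\[
w(p)\ge E\Big[w(\X^p_s)+\int_t^s\psi(\X^p_r)\,dr\Big].
\]
The supermartingale property follows from the Markov property.

In particular $P_\delta w\le w$. Lower semicontinuity and Fatou's lemma then
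give $P_\delta w\to w$ on $Q_0$ as $\delta\downarrow0$. So $w$ is excessive
for the space--time diffusion killed at $T$. An excessive function is almost
surely right-continuous along the paths \cite[Theorem II.2.12]{BG}, and a
right-continuous supermartingale has left limits.
\end{proof}

\end{document}
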